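\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sharp Accuracy of Piecewise-Constant Controls in Risk-Averse Control of Nondegenerate Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the loss caused by holding controls constant on intervals of length $h^2$, for diffusions with bounded Lipschitz data and an objective given by a coherent $g$-evaluation. Ruszczy\'nski and Yao bounded this loss by $Ne^{NT}h^{1/3}$. Assuming in addition that the diffusion is uniformly nondegenerate, we prove the bound $N(1+T)^2(\omega_0(h)+\omega_g(h))$. Here $\omega_0$ is a second-order modulus of smoothness of the data, of order $h^2$ when they are smooth, and $\omega_g$ is the modulus of smoothness of the driver on the unit sphere. Both drift and volatility may be controlled. For every time-independent coherent driver in dimension at least two, smooth nondegenerate problems attain the order $h^2+\omega_g(h)$. If the volatility is not controlled, the loss is at most $Ne^{NT}\omega_0(h)$ without nondegeneracy. With controlled volatility, every nonlinear time-independent coherent driver admits a smooth degenerate problem whose loss is at least of order $h$.
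\end{abstract}

\section{Introduction}

Coherent measures of risk were axiomatized by Artzner, Delbaen, Eber and Heath \cite{ADEH}. In a Brownian filtration, their time-consistent versions are described, under a domination condition, by backward stochastic differential equations; see Coquet, Hu, M\'emin and Peng \cite{CHMP}, Peng \cite{Peng}, and Barrieu and El Karoui \cite{BE}. The attitude to risk is then encoded in a sublinear driver $g$. When such a measure is minimized over the controls of a diffusion, one needs to know how much is lost if the control is revised only at times $\Delta=h^2$ apart.

In the risk-neutral case, Krylov \cite{K99} proved that the loss is $O(\Delta^{1/6})$. Jakobsen, Picarelli and Reisinger \cite{JPR} raised the order to $1/4$. They also obtained the order $1$, but only by assuming bounds on fourth-order derivatives of the discrete value function, which in general is not even differentiable. Jiang \cite{Jiang} proved the order $1/4$ for the maximization of a $G$-expectation. For the minimization of a coherent $g$-evaluation, Ruszczy\'nski and Yao \cite[Theorem 6.3]{RY} proved that the optimal values $V$ and $V_h$ of the original and the restricted problems differ by at most $Ne^{NT}h^{1/3}$. Convergence without a rate for more general nonlinear expectations is due to Dumitrescu, Reisinger and Zhang \cite{DRZ}. These works allow degenerate diffusions. For finite-difference schemes, uniform nondegeneracy gives the order $2/3$ in the mesh size for elliptic Bellman equations \cite{K12}, and an unspecified positive order for nonconvex equations \cite{CS,Tur}.

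In this paper we determine the accuracy for uniformly nondegenerate diffusions with bounded Lipschitz data. We prove that
\[
0\le V_h-V\le N(1+T)^2\big(\omega_0(h)+\omega_g(h)\big),
\]
where $\omega_0$ and $\omega_g$ are moduli of smoothness of the data and of the driver. The right-hand side is always $O(\Delta^{1/2})$, and it grows polynomially with the horizon. If the data have bounded second derivatives in space, and the data and the driver are Lipschitz in time, then $\omega_0(h)=O(\Delta)$. The loss is then $O(\Delta)$, with no logarithmic factor, for $g(z)=\kappa|z|$ and for $g=0$. The same holds for every coherent driver if there are only finitely many volatility functions to choose from. Nothing is assumed about the regularity of $V$ or $V_h$.

The term $\omega_g$ is necessary. For each time-independent coherent driver on $\R^d$, $d\ge2$, the worst loss over smooth nondegenerate planar problems has exactly the order $h^2+\omega_g(h)$. Thus the two examples $\kappa|z|$ and $\kappa|z_+|$ of \cite{RY} have different orders in $\Delta$, namely $1$ and $1/2$. Nondegeneracy, which \cite{RY} does not require, is also necessary: without it, no nonlinear time-independent coherent driver allows an order above $1/2$, even for smooth data. It can be dropped when the volatility is not controlled. For degenerate diffusions with controlled volatility we prove no new upper bound.

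As in \cite{K99,RY}, we mollify a discrete dynamic programming inequality. We apply this to the square of the loss rather than to the value function, and we use a kernel which produces no truncation error. It then remains to estimate the regret from using optimal actions at slightly wrong points. The driver has a kink at the origin, and we control its effect by the Harnack inequality.

In \S\ref{s:found} we collect the known results that we use. In \S\ref{s:problem} we state the problem and define the regret. Its size along perturbed trajectories is estimated in \S\ref{s:perturbed}. In \S\ref{s:moll} we construct the kernel and a piecewise-constant policy with small regret. The error bounds and the examples showing their sharpness are in \S\ref{s:accuracy}.

\section{Foundations}\label{s:found}

We write $D$ and $D^2$ for the spatial gradient and Hessian, and $|\cdot|$ for the Euclidean norm of a vector or a matrix. A constant $K\ge1$ is fixed. Unless stated otherwise, $N$ and the constants in $O(\cdot)$ depend only on $K$ and the dimensions $n,d$, and may change from line to line.

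\subsection{Coherent $g$-Evaluations}

\begin{assumption}\label{a:g}
The driver $g:[0,T]\times\R^d\to\R$ is convex, positively homogeneous and $K$-Lipschitz in $z$, and $|g(t,z)-g(s,z)|\le K|t-s|^{1/2}|z|$.
\end{assumption}

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration. For a square integrable $\mathcal F_r$-measurable $\xi$, set $\rho^g_{t,r}[\xi]=Y_t$, where
\[
Y_s=\xi+\int_s^r g(\theta,Z_\theta)\dd\theta-\int_s^r Z_\theta\cdot\mathrm{d}W_\theta .
\]
These operators are monotone, translation equivariant, subadditive, positively homogeneous, local and time-consistent. Moreover,
\begin{equation}\label{dual}
\rho^g_{t,r}[\xi]=\esssup_\gamma\,\E^\gamma[\xi\,|\,\mathcal F_t].
\end{equation}
Here $\gamma$ runs over progressive processes with $\gamma_s\in\partial g(s,0)$, and $\E^\gamma$ refers to the Girsanov measure under which $W$ has drift $\gamma$. See \cite{BE,Peng} and \cite[\S2]{RY}. As $|\gamma_s|\le K$, the operator $\rho^g_{t,r}$ is Lipschitz in $L^2$ with constant $e^{K^2(r-t)/2}$.

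\subsection{Estimates for Uniformly Parabolic Equations}

The first result is the Evans--Krylov theorem with variable coefficients; see \cite{K87}, \cite{Wang} and \cite[Chapter XIV]{Lieb}.

\begin{theorem}\label{t:EK}
Let $F(t,x,p,M)$ be smooth and concave in the symmetric matrix $M$. Suppose that, for some $L$ and all $M'\ge0$,
\begin{gather*}
L^{-1}\tr M'\le F(t,x,p,M+M')-F(t,x,p,M)\le L\tr M',\qquad |F(t,x,0,0)|+|D_pF|\le L,\\
|F(t,x,p,M)-F(s,y,p,M)|\le L\big(|t-s|^{1/2}+|x-y|\big)\big(1+|p|+|M|\big).
\end{gather*}
For bounded Lipschitz terminal data, the equation $\partial_tv+F(t,x,Dv,D^2v)=0$ has a bounded continuous solution on $[0,T]\times\R^n$, smooth for $t<T$. Every smooth solution with $|v|\le L$ on $[t,t+1)\times\{y:|y-x|<1\}$ satisfies $|Dv(t,x)|+|D^2v(t,x)|\le N(L,n)$.
\end{theorem}

Concavity in $p$ is not required. The interior gradient estimate makes $Dv$ H\"older continuous, and $F(t,x,Dv(t,x),\cdot)$ is then a concave operator with H\"older coefficients. The second result is the Harnack inequality, written in backward time.

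\begin{theorem}[Krylov and Safonov \cite{KS}]\label{t:KS}
Let $L^{-1}I\le A(s,x)\le LI$, and let $\phi\ge0$ be a classical solution of $\partial_s\phi+\frac12\tr(AD^2\phi)=0$ on $[s_0,s_0+4r^2)\times\R^n$. Then $\phi(s,x)\le N(L,n,R)\,\phi(s_0,y)$ whenever $r^2\le s-s_0\le3r^2$ and $|x-y|\le Rr$.
\end{theorem}

\section{The Risk-Averse Control Problem}\label{s:problem}

\subsection{Problem Formulation}

Let $U$ be a compact subset of a Euclidean space. The set $\mathcal U^t$ consists of the $U$-valued processes which are progressive for the filtration generated by the increments of $W$ after time $t$. For $u\in\mathcal U^t$ and $x\in\R^n$, let
\begin{gather}
\mathrm{d}X_s=b(s,X_s,u_s)\dd s+\sigma(s,X_s,u_s)\dd W_s,\qquad X_t=x,\label{sde}\\
V^u(t,x)=\rho^g_{t,T}\Big[\int_t^Tc(s,X_s,u_s)\dd s+\Psi(X_T)\Big].\notag
\end{gather}
For $h\in(0,1]$, let $\mathcal U^t_h$ consist of the controls that are constant between consecutive points of the grid $t+ih^2$, $i=0,1,\dots$. We compare
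\[
V(t,x)=\inf_{u\in\mathcal U^t}V^u(t,x)\qquad\text{and}\qquad V_h(t,x)=\inf_{u\in\mathcal U_h^t}V^u(t,x).
\]
We write $\sigma^\alpha=\sigma(\cdot,\cdot,\alpha)$, similarly for $b$ and $c$, and $A^\alpha=\sigma^\alpha(\sigma^\alpha)^\top$.

\begin{assumption}\label{a:data}
The functions $b,\sigma,c,\Psi$ are bounded by $K$. They are Lipschitz in $(x,\alpha)$ and $\frac12$-H\"older in $t$, with constant $K$.
\end{assumption}

Assumptions \ref{a:g} and \ref{a:data} are the setting of \cite{RY}, where the time regularity of $g$ enters in the proof of Lemma 6.2. They are in force throughout. Our additional condition is the following one.

\begin{assumption}\label{a:ell}
We have $|\sigma(t,x,\alpha)^\top p|\ge|p|/K$ for all $t,x,\alpha$ and all $p\in\R^n$.
\end{assumption}

Define the modulus of smoothness of the driver by
\[
\omega_g(h)=\sup\big\{g(t,z+y)+g(t,z-y)-2g(t,z):\ t\in[0,T],\ |z|=1,\ |y|\le h\big\}.
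\]
Define $\omega_0(h)$ as $h^2$ plus the supremum of
\[
|f(t,x+y,\alpha)+f(t,x-y,\alpha)-2f(t,x,\alpha)|+|f(s,x,\alpha)-f(t,x,\alpha)|+|g(s,z)-g(t,z)|
\]
over $f\in\{b,\sigma,c,\Psi\}$ and all arguments with $|y|\le h$, $|s-t|\le h^2$, $|z|=1$. Both moduli are at most $Nh$.

Extend all data to $t\in\R$ by keeping them constant in $t$ outside $[0,T]$. Fix a smooth probability density $\varphi(\theta,y)$, even in $y$ and supported in $\{|\theta|\le1,|y|\le1\}$, and put
\[
f^{(r)}(t,x)=\int f(t+r^2\theta,x+ry)\varphi(\theta,y)\dd\theta\dd y .
\]
For $f\in\{b,\sigma,c,\Psi\}$ let $\tilde f=f^{(h)}$, and let $\tilde g$ be the same average of $g$ in time only. The functions $\varphi$ and $D^2\varphi$ are even in $y$, while $\int D^2\varphi\dd y=0$ and $\int\partial_\theta\varphi\dd\theta=0$. Hence
\begin{equation}\label{smooth}
|\tilde f-f|+h^2|\partial_t\tilde f|+h^2|D^2\tilde f|\le N\omega_0(h),\qquad
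|\tilde g-g|+h^2|\partial_t\tilde g|\le N\omega_0(h)|z| .
\end{equation}
The averaged data satisfy Assumptions \ref{a:g} and \ref{a:data}, and $\omega_{\tilde g}\le\omega_g$.

\subsection{The Regularized Hamilton--Jacobi--Bellman Equation}

From here to the end of \S\ref{s:moll} we impose Assumption \ref{a:ell} and the normalization $|c|\le K/(1+T)$. We take $h$ so small that $|\tilde\sigma^\top p|\ge|p|/(2K)$. We speak of the \emph{finite case} if at most $K$ of the functions $\sigma^\alpha$, $\alpha\in U$, are distinct. Put $\omega=\omega_0(h)$ in the finite case and $\omega=\omega_0(h)+\omega_g(h)$ otherwise, and let
\[
\Lambda=\omega/h^2,\qquad \mu(t)=\min\big\{\Lambda,\,1+(T-t)^{-1/2}\big\}.
\]
Then $1\le\mu\le\Lambda$, and the integral of $\mu$ over any subinterval of $[0,T)$ of length at most $1$ is at most $3$.

We replace the minimum in the Hamilton--Jacobi--Bellman equation by its usual entropic smoothing (cf.\ \cite{RZ}). Let $U_0\subset U$ be a finite $h^2$-net, $\eta=h^2/(1+T)$, and $\tau=\eta/(1+\log|U_0|)$. Let $g_\eta$ be a mollification of $\tilde g$ in $z$ at scale $\eta$, and $\tilde A^\alpha=\tilde\sigma^\alpha(\tilde\sigma^\alpha)^\top$. Define
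\[
H^\alpha=\tfrac12\tr(\tilde A^\alpha M)+\tilde b^\alpha\cdot p+\tilde c^\alpha+g_\eta\big(t,(\tilde\sigma^\alpha)^\top p\big),\qquad
F=-\tau\log\sum_{\alpha\in U_0}e^{-H^\alpha/\tau}.
\]
As a function of $(H^\alpha)$, $F$ is concave and its gradient is a probability vector. Thus Theorem \ref{t:EK} applies with $L=N$. Let $v$ be the solution with $v(T,\cdot)=\tilde\Psi$. For $\alpha\in U_0$ and $t\in[0,T)$, define the \emph{regret} $\ell^\alpha$, the weight $\pi_\alpha$, and the operator $\Lb$ by
\[
\ell^\alpha=\partial_tv+H^\alpha(t,x,Dv,D^2v),\qquad \pi_\alpha=e^{-\ell^\alpha/\tau},\qquad
\Lb=\partial_t+\tfrac12\sum_\alpha\pi_\alpha\tr(\tilde A^\alpha D^2).
\]
The equation for $v$ says that $\sum_\alpha\pi_\alpha=1$. Therefore
\begin{equation}\label{entropy}
\ell^\alpha\ge0,\qquad \sum_\alpha\pi_\alpha D\ell^\alpha=0,\qquad \sum_\alpha\pi_\alpha\ell^\alpha\le\tau\log|U_0|\le h^2 .
\end{equation}
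For $t\notin[0,T)$ we set $\ell^\alpha=0$ and $\pi_\alpha=1/|U_0|$.

\begin{lemma}\label{l:v}
On $[0,T)\times\R^n$ we have $|Dv|\le N$ and $|\partial_tv|+|D^2v|+\ell^\alpha+|\Lb Dv|\le N\mu(t)$.
\end{lemma}

\begin{proof}
Since $|F(t,x,0,0)|\le N/(1+T)$, the maximum principle gives $|v|\le N$. For $T-t\ge1$, the bounds on $Dv$ and $D^2v$ follow from Theorem \ref{t:EK}.

Let $r^2=T-t<1$ and $\nu=\min\{\Lambda,1/r\}$. Take $\phi=\tilde\Psi$ if $\nu=\Lambda$, and $\phi=\tilde\Psi^{(r)}$ otherwise. Then $|D\phi|\le K$, $|D^2\phi|\le N\nu$ and $|\phi-\tilde\Psi|\le N\nu r^2$. Comparison with $\phi\pm N\nu(r^2+T-s)$ shows that $|v-\phi|\le N\nu r^2$ on $[t,T]\times\R^n$. Let $l$ be the affine Taylor polynomial of $\phi$ at $x$. The function $(v-l)(t+r^2s,x+ry)/(\nu r^2)$ is bounded by $N$ on the unit cylinder. It solves the equation with the operator $\nu^{-1}F(t+r^2s,x+ry,Dl+\nu rp,\nu M)$, which again satisfies the conditions of Theorem \ref{t:EK} with $L=N$. Hence $|Dv(t,x)|\le K+N\nu r\le N$ and $|D^2v(t,x)|\le N\nu\le N\mu(t)$.

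The equation now bounds $\partial_tv$ and $\ell^\alpha$. In the second relation of \eqref{entropy}, all terms other than $\Lb Dv$ are $O(1+|D^2v|)$.
\end{proof}

We next recall the identity behind \cite[Lemma 6.1]{RY}. Let $w$ be continuous on $[0,T]\times\R^n$, with $\partial_tw$, $Dw$, $D^2w$ bounded and continuous for $t<T$. Put
\[
\mathcal R^\alpha w=\partial_tw+\tfrac12\tr(A^\alpha D^2w)+b^\alpha\cdot Dw+c^\alpha+g\big(t,(\sigma^\alpha)^\top Dw\big).
\]
With $Z_s=\big((\sigma^{u_s})^\top Dw\big)(s,X_s)$ and $\xi_0=\int_t^TZ_s\cdot\mathrm{d}W_s-\int_t^Tg(s,Z_s)\dd s$, It\^o's formula and the definition of $\rho^g$ give
\begin{equation}\label{ito}
\int_t^Tc^{u_s}(s,X_s)\dd s+w(T,X_T)=w(t,x)+\int_t^T\mathcal R^{u_s}w(s,X_s)\dd s+\xi_0,\qquad \rho^g_{t,T}[\xi_0]=0.
\end{equation}
This identity does not use Assumption \ref{a:ell}.

\begin{lemma}\label{l:verif}
For every $u\in\mathcal U^t$ with values in $U_0$,
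\[
V^u(t,x)-V(t,x)\le\rho^g_{t,T}\Big[\int_t^T\ell^{u_s}(s,X_s)\dd s\Big]+N(1+T)\omega .
\]
\end{lemma}

\begin{proof}
By \eqref{smooth} and Lemma \ref{l:v}, $|\mathcal R^{\alpha'}v-\ell^\alpha|\le N\omega\mu$ whenever $\alpha'\in U$, $\alpha\in U_0$ and $|\alpha'-\alpha|\le h^2$. Also, $|\tilde\Psi-\Psi|\le N\omega$. Apply \eqref{ito} with $w=v$. For arbitrary controls, monotonicity and $\ell^\alpha\ge0$ give $V\ge v-N(1+T)\omega$. For the given control, subadditivity bounds $V^u-v$ by an expression of the asserted form.
\end{proof}

\section{Regret along Perturbed Trajectories}\label{s:perturbed}

Let $B^\alpha$, $\alpha\in U_0$, be independent $d$-dimensional Brownian motions. The equation
\[
\mathrm{d}\bar X_s=\sum_\alpha\big(\sqrt{\pi_\alpha}\,\tilde\sigma^\alpha\big)(s,\bar X_s)\dd B^\alpha_s
\]
has bounded coefficients, smooth before and after time $T$. It defines a Markov process with the space--time generator $\Lb$. We write $\E_{t,x}$ when $\bar X_t=x$, where always $t\in[0,T]$.

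For a sublinear function $\Phi$, let $\delta_\Phi(z,z')=\Phi(z)+\Phi(z')-\Phi(z+z')\ge0$. We first bound this defect near the trajectory of $\bar X$. The telescoping used below is the one that bounds local time in Tanaka's formula.

\begin{lemma}\label{l:gap}
Let $(\Phi,\zeta,\kappa)$ be either $(|\cdot|,Dv,1)$ or $(\tilde g,(\tilde\sigma^\alpha)^\top Dv,\Lambda)$ with $\alpha\in U_0$. Put
\[
G_r(s,x)=\sup\Big\{\delta_{\Phi(s',\cdot)}\big(\zeta(s',x'),\zeta(s',x'')\big):\ s'\in[0,T),\ |s'-s|\le r^2,\ |x'-x|\le r,\ |x''-x|\le r\Big\},
\]
with $\sup\emptyset=0$. Then for all $r\ge h$,
\[
I(r):=\sup_{t,x}\,\E_{t,x}\int_t^{t+1}G_r(s,\bar X_s)\dd s\le N\kappa r^2 .
\]
\end{lemma}

\begin{proof}
In both cases, \eqref{smooth} and Lemma \ref{l:v} give $|\zeta|\le N$, $|\Lb\zeta|\le N\kappa\mu$ and $|\partial_t\Phi(t,z)|\le N\kappa|z|$. Since $G_r\le N$, the times outside $S=[t+2r^2,\min\{t+1,T-3r^2\}]$ contribute at most $Nr^2$.

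Fix $s\in S$ and put $s_0=s-2r^2$, $s_1=s+2r^2$. Then $\mu\le2\mu(s)$ on $[s_0,s_1]$. Given $y\in\R^n$, take a subgradient $\gamma$ of $\Phi(s_0,\cdot)$ at $\zeta(s_0,y)$. The function $\Phi_0(z)=\Phi(s_0,z)-\gamma\cdot z$ is convex, Lipschitz and nonnegative, and it vanishes at $\zeta(s_0,y)$. Moreover,
\[
\delta_{\Phi(s_0,\cdot)}(z,z')\le\Phi_0(z)+\Phi_0(z').
\]
The function $\phi(s',x')=\E_{s',x'}\Phi_0(\zeta(s_1,\bar X_{s_1}))$ is nonnegative and solves $\Lb\phi=0$ for $s_0\le s'<s_1$. By Dynkin's formula,
\[
\big|\E_{s',x'}\zeta(s_1,\bar X_{s_1})-\zeta(s',x')\big|\le N\kappa r^2\mu(s).
\]
This estimate, combined with Jensen's inequality in the first line, gives
\begin{align*}
\Phi_0(\zeta(s',x'))&\le\phi(s',x')+N\kappa r^2\mu(s),\\
\phi(s_0,y)&\le\E_{s_0,y}\Phi\big(s_1,\zeta(s_1,\bar X_{s_1})\big)-\Phi\big(s_0,\zeta(s_0,y)\big)+N\kappa r^2\mu(s).
\end{align*}
Let $k\ge0$ be an integer. By the first line and Theorem \ref{t:KS}, we have $G_r(s,x')\le N_k\phi(s_0,y)+N\kappa r^2\mu(s)$ whenever $|x'-y|\le2^kr$. Here $N_k$ depends also on $k$. Set $f(s)=\E_{t,x}\Phi(s,\zeta(s,\bar X_s))$. Taking $y=\bar X_{s_0}$ and using the second line, we obtain
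\[
\E_{t,x}\big[G_r(s,\bar X_s);\ |\bar X_s-\bar X_{s_0}|\le2^kr\big]\le N_k\big(f(s+2r^2)-f(s-2r^2)+N\kappa r^2\mu(s)\big).
\]
As $|f|\le N$, the integral of the right-hand side over $S$ is at most $N_k\kappa r^2$.

Now let $j\ge k$. Given the past up to $s_0$, the event $2^jr<|\bar X_s-\bar X_{s_0}|\le2^{j+1}r$ has probability at most $N2^{-4j}$. On this event, $G_r(s,\bar X_s)\le G_{2^{j+2}r}(s_0,\bar X_{s_0})$. Consequently,
\[
I(r)\le N_k\kappa r^2+N\sum_{j\ge k}2^{-4j}I(2^{j+2}r).
\]
The number $I^*=\sup_{r\ge h}I(r)/r^2$ is finite and satisfies $I^*\le N_k\kappa+N4^{-k}I^*$. We choose $k$ so that $N4^{-k}\le\frac12$.
\end{proof}

Outside the finite case, we cannot sum the estimates of Lemma \ref{l:gap} over $\alpha$. Instead, we dominate all the defects by that of the Euclidean norm.

\begin{lemma}\label{l:driver}
Suppose $\omega\ge\omega_g(h)$. Let $r\ge h$, $s\in[0,T)$ and $|x_+-x_-|\le6r$. Put $p_\pm=Dv(s,x_\pm)$ and $z_\pm=\tilde\sigma^\alpha(s,x_\pm)^\top p_\pm$. Then
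\[
\delta_{\tilde g(s,\cdot)}(z_+,z_-)\le N\Lambda\big(r^2+\delta_{|\cdot|}(p_+,p_-)\big).
\]
\end{lemma}

\begin{proof}
We omit $s$. For $|e|=1$ and $|y|\le2$,
\begin{equation}\label{doubling}
\tilde g(e+y)+\tilde g(e-y)-2\tilde g(e)\le N\Lambda(h^2+|y|^2).
\end{equation}
For $|y|\ge\frac12$ this follows from the Lipschitz property. For $0<|y|<\frac12$ let $k=\lceil2|y|/h\rceil$. The left-hand side is a sum of $k^2$ second differences with step $y/k$, centered at points with norm in $[\frac12,\frac32]$. By homogeneity, each of them is at most $\frac32\omega_g(h)$.

We may assume that $p_\pm\ne0$ and $|z_-|\le|z_+|$. Let $e_\pm=z_\pm/|z_\pm|$ and $y=e_--e_+$. For $\gamma\in\partial\tilde g(e_+)$ we have $\tilde g(z_++z_-)\ge\tilde g(z_+)+\gamma\cdot z_-$. Hence, by convexity and \eqref{doubling},
\[
\delta_{\tilde g}(z_+,z_-)\le|z_-|\big(\tilde g(e_++y)-\tilde g(e_+)-\gamma\cdot y\big)\le N\Lambda|z_-|(h^2+|y|^2).
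\]
Let $\beta=\big|p_+/|p_+|-p_-/|p_-|\big|$. Nondegeneracy gives $|y|\le N(r+\beta)$, and clearly $|z_-|\le N\min|p_\pm|\le N$. Finally, the identity $(|p_+|+|p_-|)^2-|p_++p_-|^2=|p_+||p_-|\beta^2$ implies $\beta^2\min|p_\pm|\le4\delta_{|\cdot|}(p_+,p_-)$.
\end{proof}

We can now estimate the regret incurred when the actions chosen at $(s,\bar X_s)$ are used at nearby points. The perturbation is transported by a derivative flow, as in Krylov's estimates of second derivatives \cite{K80}. Integration along a linearized diffusion is in the spirit of Evans's adjoint method \cite{Evans}.

\begin{proposition}\label{p:regret}
For all $t,x$, all $r\ge h$ and all $|\theta|\le r^2$,
\[
\E_{t,x}\int_t^{t+1}\sum_\alpha\pi_\alpha(s,\bar X_s)\;r^{-n}\!\int_{|y|\le r}\ell^\alpha(s+\theta,\bar X_s+y)\dd y\dd s\le N\Lambda r^2 .
\]
\end{proposition}

\begin{proof}
If $\Lambda r^2>1$, the claim follows from $\ell^\alpha\le N\mu$. Let $\Lambda r^2\le1$. Since $\ell^\alpha\le N\Lambda$, it suffices to integrate over $S=[t+r^2,\min\{t+1,T-2r^2\}]$. For $s\in S$ we have $s+\theta\in[0,T)$ and $\mu(s+\theta)\le2\mu(s)$.

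\emph{Step 1:} Let $\tilde\sigma_j^\alpha$ be the columns of $\tilde\sigma^\alpha$. Define a matrix process by $J_t=I$ and
\[
\mathrm{d}J_s=\sum_{\alpha,j}\big(\sqrt{\pi_\alpha}\,D\tilde\sigma_j^\alpha\big)(s,\bar X_s)\,J_s\dd B^{\alpha,j}_s,
\]
and reset it to $I$ whenever $|J_s-I|$ reaches $\frac12$. The process $|J-I|^2$ has drift at most $N$ and drops by $\frac14$ at each reset. Thus the expected number of resets in $[t,t+1]$ is at most $N$.

Fix $|y|\le2r$ and let $X_s^\pm=\bar X_s\pm J_sy$, so that $|X^\pm_s-\bar X_s|\le3r$. For a function $f$, write
\[
f_\pm=f(s+\theta,X_s^\pm),\qquad f_0=f(s,\bar X_s),\qquad [f]=f_++f_--2f_0 .
\]
The weights $\pi_\alpha$ are always evaluated at $(s,\bar X_s)$. By Lemma \ref{l:v}, the process $\Xi=[v]$ satisfies $|\Xi|\le M:=N\Lambda r^2$ on $S$. Between resets it is an It\^o process. Denote its drift by $a_s$, and its vector of diffusion coefficients by $\beta_s$.

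\emph{Step 2:} Let $p=Dv$, so that $|p_+-p_-|\le N\Lambda r$. The block of $\beta$ belonging to $B^\alpha$ equals $\sqrt{\pi_\alpha}\big((\tilde\sigma_0^\alpha)^\top[p]+O(\Lambda r^2)\big)$. By nondegeneracy,
\[
|[p]|\le N|\beta|+N\Lambda r^2 .
\]
By \eqref{smooth}, the coefficient of $\mathrm{d}B^\alpha$ in $\mathrm{d}X^\pm$ is $\sqrt{\pi_\alpha}\,(\tilde\sigma^\alpha_\pm+O(\Lambda r^2))$. With $z^\alpha=(\tilde\sigma^\alpha)^\top p$, It\^o's formula therefore gives
\[
a=\sum_\alpha\pi_\alpha\big[\ell^\alpha-\tilde c^\alpha-\tilde b^\alpha\cdot p-g_\eta(\cdot,z^\alpha)\big]+O\big(\Lambda r^2\mu(s)\big).
\]
We estimate the second differences one by one. First, $[\tilde c^\alpha]=O(\Lambda r^2)$. For $f=\tilde b^\alpha$ and $f=\tilde\sigma^\alpha$,
\[
[f^\top p]=f_0^\top[p]+[f]^\top p_-+(f_+-f_0)^\top(p_+-p_-)=O(|\beta|+\Lambda r^2).
\]
By \eqref{smooth}, the homogeneity of $\tilde g$, and $|g_\eta-\tilde g|\le Kh^2$,
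\[
[g_\eta(\cdot,z^\alpha)]\le\delta_{\tilde g(s+\theta,\cdot)}(z_+^\alpha,z_-^\alpha)+K\big|[z^\alpha]\big|+N\Lambda r^2 .
\]
Together with \eqref{entropy}, these estimates yield
\begin{equation}\label{drift}
a\ge\sum_\alpha\pi_\alpha\ell_+^\alpha-N|\beta|-Q,\qquad
Q=N\Lambda r^2\mu(s)+\max_\alpha\delta_{\tilde g(s+\theta,\cdot)}(z_+^\alpha,z_-^\alpha).
\end{equation}
We claim that $\E\int_SQ\dd s\le N\Lambda r^2$. In the finite case, apply the second alternative of Lemma \ref{l:gap}, with radius $3r$, to each of the at most $K$ functions $z^\alpha$. Otherwise, apply Lemma \ref{l:driver} and then the first alternative.

\emph{Step 3:} Since $M\le\Xi+2M\le3M$, inequality \eqref{drift} shows that the drift of $(\Xi+2M)^2$ is at least
\[
2M\sum_\alpha\pi_\alpha\ell^\alpha_+-6M(N|\beta|+Q)+|\beta|^2\ \ge\ 2M\sum_\alpha\pi_\alpha\ell^\alpha_+-6MQ-NM^2 .
\]
This process and its jumps are bounded by $9M^2$. Taking expectations and using Step 1, we get
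\[
\E\int_S\sum_\alpha\pi_\alpha\,\ell^\alpha(s+\theta,\bar X_s+J_sy)\dd s\le N\Lambda r^2 .
\]
Integrate over $|y|\le2r$. The matrix $J_s$ does not depend on $y$, has determinant at most $(3/2)^n$, and maps this ball onto a set containing $\{|y|\le r\}$. The assertion follows.
\end{proof}

\section{Mollification and Piecewise-Constant Policies}\label{s:moll}

For a matrix $A\ge0$ and a standard normal vector $\xi$, put $P^A_sw(t,x)=\E\,w(t+s,x+\sqrt s\,A^{1/2}\xi)$. Given a density $\psi$ on $\R^{1+n}$ and $\varepsilon>0$, write
\[
\psi_\varepsilon(\theta,y)=\varepsilon^{-n-2}\psi(\theta/\varepsilon^2,y/\varepsilon),\qquad
\widehat w(t,x)=\int w(t+\theta,x+y)\psi_\varepsilon(\theta,y)\dd\theta\dd y .
\]
The next lemma turns a discrete inequality into a differential one with no truncation error. It rests on Bernstein's inequality for functions with bounded spectrum.

\begin{lemma}\label{l:kernel}
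There are a smooth probability density $\psi(z)$, comparable to $(1+|z|)^{-n-5}$ and with integrable derivatives, and a number $\lambda=\lambda(K,n)\ge1$, such that the following holds with $\varepsilon=\lambda h$. If $0\le A\le K^2I$, $w$ and $k$ are Borel, $w$ is bounded, $k\ge0$, and $w-P^A_{h^2}w\le h^2k$ on $\R^{1+n}$, then
\[
\partial_t\widehat w+\tfrac12\tr(AD^2\widehat w)\ge-2\widehat k .
\]
\end{lemma}

\begin{proof}
Let $\chi$ be the square of a nonzero real Schwartz function on $\R^{1+n}$ whose Fourier transform has compact support. Let $\psi$ be the normalized convolution of $\chi$ with $(1+|z|)^{-n-5}$. It is comparable to the latter function, and so
\begin{equation}\label{peetre}
\psi(z-z')\le N\psi(z)(1+|z'|)^{n+5}.
\end{equation}
Choose a real Schwartz function $\chi_1$ with $\chi*\chi_1=\chi$. The functions $f$ with $f=f*\chi_1$ and $\|f\|:=\sup|f|/\psi<\infty$ form a Banach space containing $\psi$. Differentiating $\chi_1$ and using \eqref{peetre}, we see that every derivative of such an $f$ is bounded by a constant multiple of $\|f\|\psi$. In particular,
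\[
\|f(\cdot-z')-f\|\le N\|f\|\,|z'|(1+|z'|)^{n+5}.
\]
Let $\vartheta$ be uniform on $[0,1]$ and independent of $\xi$. Put $Z=(\lambda^{-2}\vartheta,\lambda^{-1}\sqrt\vartheta A^{1/2}\xi)$ and $\mathcal Qf=\E f(\cdot-Z)$. The operator $\mathcal Q$ acts on our Banach space, and $\|\mathcal Q-\mathrm{Id}\|\le N/\lambda\le\frac13$ for large $\lambda$, uniformly in $A$. The Neumann series gives a function $\psi^A=\mathcal Q^{-1}\psi$ with $\frac12\psi\le\psi^A\le\frac32\psi$.

Define $w^A$ like $\widehat w$, with $\psi^A$ in place of $\psi$. The relation $\mathcal Q\psi^A=\psi$ means that $\widehat w=h^{-2}\int_0^{h^2}P_s^Aw^A\dd s$. Hence
\[
\partial_t\widehat w+\tfrac12\tr(AD^2\widehat w)=h^{-2}\big(P^A_{h^2}w^A-w^A\big)=h^{-2}\big(P^A_{h^2}w-w\big)^A\ge-2\widehat k .\qedhere
\]
\end{proof}

We fix these $\psi$ and $\varepsilon$. With $r_j=2^j\varepsilon$, the kernel $\psi_\varepsilon$ is at most $N\sum_{j\ge0}2^{-3j}r_j^{-n-2}\mathbf 1_{\{|\theta|\le r_j^2,\,|y|\le r_j\}}$. Thus Proposition \ref{p:regret} gives
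\begin{equation}\label{hatregret}
\E_{t,x}\int_t^{t+1}\sum_\alpha\big(\pi_\alpha\widehat{\ell^\alpha}\big)(s,\bar X_s)\dd s\le N\Lambda h^2=N\omega .
\end{equation}

Lemma \ref{l:kernel} concerns Gaussian steps. We compare them with the true steps in the Hellinger distance $\mathsf H(P,Q)=\|\sqrt p-\sqrt q\|_{L^2}$, where $p,q$ are the densities of $P,Q$. If $0\le f\le m$ and $\mathsf H=\mathsf H(P,Q)$, then
\begin{equation}\label{hell}
\E_Pf\ \le\ \E_Qf+2\mathsf H\,(\Var_Qf)^{1/2}+m\mathsf H^2\ \le\ 2\E_Qf+2m\mathsf H^2 .
\end{equation}
For the first inequality, integrate $f-\E_Qf$ against $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$. For the second, use $\Var_Qf\le m\E_Qf$. The following lemma is a variant of the classical parametrix estimate.

\begin{lemma}\label{l:hell}
Let $\alpha\in U$, $X_t=x$ and $\mathrm{d}X_s=\beta_s\dd s+\sigma^\alpha(s,X_s)\dd W_s$, where $\beta$ is progressive and $|\beta|\le2K^2$. If $0<\vartheta\le1$ and $(2K)^{-2}I\le A\le K^2I$, then
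\[
\mathsf H\big(\mathrm{Law}(X_{t+\vartheta}),\,\mathcal N(x,\vartheta A)\big)\le N\big(\sqrt\vartheta+|A-A^\alpha(t,x)|\big).
\]
\end{lemma}

\begin{proof}
For $t\le s<t+\vartheta$, let $r=r(s)=(t+\vartheta-s)^{1/2}$ and $\bar A(s,x')=(A^\alpha)^{(r)}(s,x')$. This matrix is uniformly positive definite, and
\[
|\bar A-A^\alpha|\le Nr,\qquad |D\bar A|\le N,\qquad |\partial_s\bar A|+|D^2\bar A|\le N/r .
\]
Let $q(s,x',\cdot)$ be the density of $\mathcal N(x',r^2\bar A(s,x'))$. Apply $\partial_s+\beta_s\cdot D_{x'}+\frac12\tr(A^\alpha D^2_{x'})$ to $q(s,x',y)$. The terms of size $r^{-2}$ combine into $\frac12\tr\big((A^\alpha-\bar A)D_y^2q\big)$. Every other term contains $\beta_s$ or a derivative of $\bar A$. By the bounds above, the result equals $Rq$ with $|R|\le Nr^{-1}(1+|y-x'|/r)^4$.

By It\^o's formula, $\bar q_s(y)=\E q(s,X_s,y)$ satisfies $\partial_s\bar q_s=\E[Rq]$. The Cauchy--Schwarz inequality gives
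\[
\big\|\partial_s\sqrt{\bar q_s}\big\|_{L^2}^2=\int\frac{(\E[Rq])^2}{4\,\E q}\dd y\le\frac14\,\E\int R^2q\dd y\le\frac N{r^2}.
\]
As $\int_t^{t+\vartheta}r^{-1}\dd s=2\sqrt\vartheta$, the functions $\sqrt{\bar q_s}$ converge in $L^2$ when $s\uparrow t+\vartheta$, to a limit within $N\sqrt\vartheta$ of $\sqrt{\bar q_t}$. The square of this limit is the density of $X_{t+\vartheta}$, because $\bar q_s$ converges weakly to its law. Finally, $\bar q_t$ is the density of $\mathcal N(x,\vartheta\bar A(t,x))$, whose distance from $\mathcal N(x,\vartheta A)$ is at most $N|\bar A(t,x)-A|$.
\end{proof}

Consider grid points $t_i=t_0+ih^2$, $i=0,\dots,k$, in $[0,T]$. Put $e_k=0$ and
\begin{equation}\label{recursion}
e_i(x)=\min_{\alpha\in U_0}\rho^g_{t_i,t_{i+1}}\Big[\int_{t_i}^{t_{i+1}}\ell^\alpha(s,X_s)\dd s+e_{i+1}(X_{t_{i+1}})\Big],
\end{equation}
where $X$ solves \eqref{sde} from $(t_i,x)$ with the constant control $\alpha$. The functions $e_i$ are nonnegative, bounded and continuous.

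\begin{proposition}\label{p:transfer}
There is $T_0=T_0(K,n,d)\in(0,\frac12]$ such that $e_0\le N\omega$ whenever $h\le T_0$ and $t_k-t_0\le T_0$.
\end{proposition}

\begin{proof}
The constants below do not depend on $T_0\le\frac12$. Let $m=\max_i\sup e_i$. We may assume that $m\ge\omega$. Define $w(t,x)=e_i(x)^2$ for $t\in[t_i,t_{i+1})$, $i<k$, and $w=0$ at all other times.

\emph{Step 1:} Fix $\alpha\in U_0$ and $(t_*,x_*)\in\R^{1+n}$, and let $A=\tilde A^\alpha(t_*,x_*)$. Let $t\in[t_i,t_{i+1})$, and let $X$ be as in \eqref{recursion}. Lemma \ref{l:hell} applies under each of the measures in \eqref{dual}. For $\vartheta\le h^2$, the law of $X_{t_i+\vartheta}$ is therefore within the distance
\[
\mathsf H=N\big(h^2+|t-t_*|+|x-x_*|^2\big)^{1/2}
\]
of $\mathcal N(x,\vartheta A)$. Let $\bar e$ and $\varsigma^2$ be the mean and the variance of $e_{i+1}$ under $\mathcal N(x,h^2A)$, and put
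\[
R(t,x)=h^{-2}\int_0^{h^2}P^A_\vartheta\ell^\alpha(t_i,x)\dd\vartheta .
\]
Apply the first bound in \eqref{hell} to $e_{i+1}$, and the second to $\ell^\alpha$. As $h^2\ell^\alpha\le N\omega\le Nm$, we get
\[
e_i(x)\le\bar e+2\mathsf H\varsigma+Nm\mathsf H^2+2h^2R .
\]
It follows that
\[
e_i(x)^2-\bar e^2\le2m\,(e_i(x)-\bar e)_+\le\varsigma^2+Nm^2\mathsf H^2+4mh^2R .
\]
Since $\bar e^2+\varsigma^2=P^A_{h^2}w(t,x)$, this reads
\begin{equation}\label{onestep}
w-P^A_{h^2}w\le Nm^2\big(h^2+|t-t_*|+|x-x_*|^2\big)+4mh^2R .
\end{equation}
For $t\notin[t_0,t_k)$ this holds trivially, with $R=0$.

By \eqref{peetre}, $\psi_\varepsilon(\theta,y)\le N\psi_\varepsilon(\theta',y')(1+|y-y'|/h)^{n+5}$ whenever $|\theta-\theta'|\le h^2$. Fubini's theorem then gives $\widehat R\le N\widehat{\ell^\alpha}$. Also, $\int(|\theta|+|y|^2)\psi_\varepsilon\le Nh^2$. We apply Lemma \ref{l:kernel} to \eqref{onestep}, evaluate at $(t_*,x_*)$, and sum over $\alpha$ with the weights $\pi_\alpha(t_*,x_*)$. As this point is arbitrary,
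\begin{equation}\label{subsol}
\Lb\widehat w\ge-Nm^2-Nm\sum_\alpha\pi_\alpha\widehat{\ell^\alpha}\qquad\text{on }\R^{1+n}.
\end{equation}

\emph{Step 2:} The function $w$ vanishes from time $t_k$ on. By Markov's inequality,
\[
\widehat w(t_k+T_0,\cdot)\le Nm^2h^2/T_0\le Nm^2T_0 .
\]
Start $\bar X$ at $(t_i,x)$, and apply Dynkin's formula to $\widehat w$ up to time $t_k+T_0\le t_i+1$. By \eqref{subsol} and \eqref{hatregret},
\[
\widehat w(t_i,x)\le NT_0m^2+Nm\omega .
\]

\emph{Step 3:} The function $w$ is constant in time on $[t_i+h^2,t_i+2h^2)$. For $\theta\in[h^2,2h^2]$, the density of $\mathcal N(0,h^2A)$ is at most $Nh^2\psi_\varepsilon(\theta,\cdot)$. Hence $P^A_{h^2}w(t_i,x)\le N\widehat w(t_i,x)$. Use \eqref{onestep} once more, with $t=t_*=t_i$ and $x_*=x$, and note that $h^2R\le N\omega$. Taking the supremum over $i$ and $x$, we obtain
\[
m^2\le NT_0m^2+Nm\omega .
\]
We choose $T_0$ so that $NT_0\le\frac12$, and so that $h\le T_0$ implies the smallness required in \S\ref{s:problem}.
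\end{proof}

\section{Accuracy of the Approximation}\label{s:accuracy}

\subsection{Upper Bounds}

\begin{theorem}\label{t:main}
Under Assumptions \ref{a:g}, \ref{a:data} and \ref{a:ell}, for all $(t,x)\in[0,T]\times\R^n$ and $h\in(0,1]$,
\[
0\le V_h(t,x)-V(t,x)\le N(1+T)^2\big(\omega_0(h)+\omega_g(h)\big),
\]
with $N=N(K,n,d)$. If at most $K$ of the functions $\sigma^\alpha$ are distinct, the term $\omega_g(h)$ can be omitted.
\end{theorem}

\begin{proof}
The left inequality holds because $\mathcal U^t_h\subset\mathcal U^t$. If $h>T_0$, the right one follows from $|V^u|\le K(1+T)$ and $\omega_0(h)\ge h^2$.

Let $h\le T_0$. Divide $c$ and $\Psi$ by $1+T$. This divides $V$ and $V_h$ by $1+T$, does not increase $\omega_0$, and achieves the normalization of \S\ref{s:problem}. Group the complete grid intervals in $[t,T]$ into at most $N(1+T)$ consecutive blocks of length at most $T_0$. On each block use, at time $t_i$, the first minimizer in \eqref{recursion} at the current state. On the last incomplete interval use any element of $U_0$. This defines $u\in\mathcal U^t_h$.

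By locality and time consistency, the conditional risk of the regret accumulated on a block is $e_0(X_{t_0})$. It is at most $N\omega$ by Proposition \ref{p:transfer}. On the incomplete interval the accumulated regret is at most $N\Lambda h^2=N\omega$. Backward induction over the blocks gives
\[
\rho^g_{t,T}\Big[\int_t^T\ell^{u_s}(s,X_s)\dd s\Big]\le N(1+T)\omega .
\]
We apply Lemma \ref{l:verif} and multiply by $1+T$.
\end{proof}

When the volatility is not controlled, a pathwise argument is available. It adapts the rounding method of B\'ar\'any and Grinberg \cite{BG}; see \cite{SBD} for related estimates in deterministic control.

\begin{theorem}\label{t:drift}
Under Assumptions \ref{a:g} and \ref{a:data}, if $\sigma$ does not depend on $\alpha$, then $0\le V_h-V\le Ne^{NT}\omega_0(h)$.
\end{theorem}

\begin{proof}
Fix $u\in\mathcal U^t$ with trajectory $X$. Let $f=(\tilde b,\tilde c)$, which takes values in $\R^{n+1}$. We construct $u'\in\mathcal U_h^t$ and adapted nonnegative measures $\nu_s$ on $U$ of mass $(n+2)h^2$, starting from an arbitrary one. Put $M_s=\int f(s,X_s,\alpha)\,\nu_s(\mathrm{d}\alpha)$.

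At each grid point $t_i$, Carath\'eodory's theorem and measurable selection allow us to replace the current measure by one with at most $n+2$ atoms, without changing its mass or the value of $M$. One of these atoms has mass at least $h^2$. Let $u'$ equal this atom on $[t_i,t_{i+1})$, and on this interval set
\[
\nu_s=\nu_{t_i}+\int_{t_i}^s\big(\delta_{u_r}-\delta_{u'_r}\big)\dd r\ge0,
\]
where $\delta$ now denotes a Dirac mass. The process $M$ is continuous, and $|M|\le Nh^2$. By It\^o's formula and \eqref{smooth},
\[
\mathrm{d}M_s=\big(f(s,X_s,u_s)-f(s,X_s,u'_s)\big)\dd s+O(\omega_0(h))\dd s+O(h^2)\dd W_s .
\]
Using \eqref{smooth} again, we find that for all $s\le T$,
\[
\Big\|\int_t^s\big((b,c)(r,X_r,u_r)-(b,c)(r,X_r,u'_r)\big)\dd r\Big\|_{L^2}\le N(1+T)\omega_0(h).
\]
Since $\sigma$ is not controlled, Gronwall's inequality shows that the trajectories of $u$ and $u'$, and then their total costs, differ by at most $Ne^{NT}\omega_0(h)$ in $L^2$. The Lipschitz continuity of $\rho^g_{t,T}$ completes the proof.
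\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{t:lower}
Let $g$ satisfy Assumption \ref{a:g} and be independent of $t$. Let $n=2$, $T=1$, $U=[-1,1]$ and $h\le1/66$. In each of the following cases there are smooth time-independent data which, together with their derivatives of order at most two, are bounded by a constant depending only on $K$.
\begin{enumerate}
\item[\textup{(i)}] If $d\ge2$, the data, which may depend on $h$, satisfy $A^\alpha\ge\frac14I$ and
\[
V_h(0,0)-V(0,0)\ge\big(h^2+\omega_g(h)\big)/N .
\]
\item[\textup{(ii)}] If $e\in\R^d$ is a unit vector, the data, which are degenerate and independent of $h$, satisfy
\[
V_h(0,0)-V(0,0)\ge h\,\big(g(e)+g(-e)\big)/N .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In case (i), convexity allows us to choose unit vectors $z,e$ such that the supremum defining $\omega_g(h)$ is attained at $z$ and $y=he$. Let $e'$ be a unit vector orthogonal to $z$. In case (ii) take $z=0$ and $e'=e$. Put
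\[
\phi(\lambda)=g(z+\lambda e),\qquad \Theta=\phi(h)+\phi(-h)-2\phi(0).
\]
In both cases we must bound the loss from below by $(h^2+\Theta)/N$.

Let $l$ be the supporting line of $\phi$ parallel to its chord over $[-h,h]$, and let $\lambda_0\in[-h,h]$ be a point of contact. Then $\phi-l\ge0$ everywhere, and $\phi-l\ge\Theta/2$ outside $(-h,h)$. In case (ii) we take $\lambda_0=0$, and $l$ does not depend on $h$.

Write $\lambda=\lambda_0+(\alpha-\sin x_1)/8$, so that $|\lambda|\le\frac12$. Let $b=0$, let $\sigma$ have the rows $e'$ and $z+\lambda e$, and put
\[
\Psi=\arctan x_2,\qquad c=(\alpha-\sin x_1)^2-\tfrac12|z+\lambda e|^2\,\partial_{x_2}^2\Psi-l(\lambda)\,\partial_{x_2}\Psi .
\]
In case (i), $|\sigma^\top p|\ge|p|-\frac12|p_2|\ge\frac12|p|$. In both cases, the homogeneity of $g$ gives
\[
\mathcal R^\alpha\Psi=(\alpha-\sin x_1)^2+\frac{(\phi-l)(\lambda)}{1+x_2^2}\ \ge\ 0 .
\]
The first coordinate $X^1=e'\cdot W$ is not controlled. The control $u_s=\sin X^1_s$ makes the residual vanish, so \eqref{ito} gives $V(0,0)=0$.

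Let $u\in\mathcal U_h^0$. In \eqref{ito} with $w=\Psi$, choose $\gamma_s\in\partial g(Z_s)$ measurably. Then $\gamma_s\in\partial g(0)$ and $\E^\gamma\xi_0=0$, and \eqref{dual} yields
\[
V^u(0,0)\ge\int_0^1\E^\gamma\big[\mathcal R^{u_s}\Psi(X_s)\big]\dd s .
\]
Let $s$ lie in the second half of a complete grid interval $[t_i,t_{i+1})$. The event $|X^1_{t_i}|\le\frac12$ has probability bounded below. Given $\mathcal F_{t_i}$, the increment $X_s^1-X_{t_i}^1$ falls in each of the intervals $\pm[32h,33h]$ with probability bounded below. On the event just mentioned, these two outcomes change $\sin X^1$ by at least $16h$ in opposite directions. Since $u_s$ is $\mathcal F_{t_i}$-measurable, the event $|u_s-\sin X_s^1|\ge16h$ has probability at least an absolute constant $2p_0>0$.

We have $\E|X_s^2|^2\le\frac94$. Hence, for an absolute constant $R$, the event
\[
E_s=\big\{|u_s-\sin X^1_s|\ge16h,\ |X_s^2|\le R\big\}
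\]
has probability at least $p_0$. If $\varGamma$ is the Girsanov density of $\gamma$, the Cauchy--Schwarz inequality gives $\E^\gamma\mathbf 1_{E_s}\ge p_0^2/\E[\varGamma^{-1}]\ge p_0^2e^{-K^2}$. On $E_s$ we have $|\lambda|\ge h$, and thus $\mathcal R^{u_s}\Psi(X_s)\ge(h^2+\Theta)/N$. Integration over $s$ completes the proof.
\end{proof}

A sublinear function is linear exactly when $g(e)+g(-e)=0$ for all $e$. Part (ii) therefore applies to every nonlinear time-independent coherent driver, and shows that Assumption \ref{a:ell} cannot be removed from Theorem \ref{t:main}.

Part (i) and Theorem \ref{t:main} identify the worst-case order in $\Delta=h^2$ for smooth nondegenerate problems. Let $d\ge2$ and $\kappa>0$. For $g(z)=\kappa\|z\|_q$ with $1\le q<\infty$, the modulus $\omega_g(h)$ is comparable to $h^{\min\{q,2\}}$, so the order is $\min\{q,2\}/2$. Thus every order between $1/2$ and $1$ occurs. If $g$ fails to be differentiable at some $z\ne0$, as do $\kappa\|z\|_\infty$ and $\kappa|z_+|$, then $\omega_g(h)$ is comparable to $h$ and the order is $1/2$. For $d=1$ we have $\omega_g=0$, and Theorem \ref{t:main} gives the bound $O(\Delta)$ for every time-independent coherent driver.

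\end{document}
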